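# SUBLINEAR ATTRACTION OF NEWTON METHOD TO A CRITICAL LAGRANGE MULTIPLIER: AN OPEN SET OF FULLY QUADRATIC PROBLEMS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

For fully quadratic equality-constrained problems, Izmailov and Uskov proved that Newton iterates started suitably near a simple critical multiplier converge linearly, with ratio 1/2, provided a certain determinant is nonzero. They conjectured that this proviso amounts to a rank condition. We show that under the rank condition alone the dual convergence need not even be linear, and that no genericity assumption on the data or the starting point restores it. In an infinite sequence of (large) dimensions, we construct an open set of problems with strongly convex objective. Each has an open set of starting points from which the primal error is asymptotically halved at every step, while the dual iterates approach a single simple critical multiplier tangentially to the critical set, with error of exact order $1/k$.

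**Key words:** fully quadratic problem, critical Lagrange multiplier, Newton method, sublinear convergence, lower bound.

**AMS subject classifications.** 49M15, 65K05, 90C55.

## 1 Introduction

When Lagrange multipliers are not unique, Newton's method for the optimality system tends to select a critical one, and superlinear convergence is then lost [7, 8]. The available local theory also predicts the resulting rate. Uskov [11] treated fully quadratic problems with one constraint. Izmailov and Uskov [9] allowed any number of constraints and obtained linear convergence with ratio 1/2. The same ratio appears for critical solutions of general equations under 2-regularity [6], in an analysis building on [2], and it underlies acceleration by extrapolation [1]. Newton's method can behave quite differently at irregular singularities [3]. One may nevertheless hope that, for generic fully quadratic data and almost every starting point, convergence to a critical multiplier is at least linear.

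We show that this is false. Theorem 4.1 gives, in suitable large dimensions, open sets of problems and of starting points for which the dual error is bounded above and below by multiples of $1/k$. All hypotheses of the attraction theorem in [9] hold, except that its determinant condition is replaced by the rank condition conjectured there to be equivalent to it. The conjecture itself fails for an elementary reason (Example 2.1). The substance of this paper is that, for some problems, a multiplier violating it survives all small perturbations of the data and attracts an open set at a sublinear rate. We know of no earlier example of this kind.

The mechanism is a persistent oscillation whose amplitude $\varepsilon$ decreases by about $\varepsilon^2/2$ per period. The last step of the proof is a real version of the familiar construction of parabolic basins; compare [4, 5]. An attracting cycle of a normalized iteration was recently used in [10] to bound the rate of the Barzilai–Borwein method on an open set of problems.

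## 2 Preliminaries

We use the setting of [9], and refer throughout to its December 2012 preprint. Consider

$$\text{minimize}\quad \tfrac12\langle Ax,x\rangle\quad\text{subject to}\quad \tfrac12B[x,x]=0, \tag{2.1}$$

where $B[x,y]=(\langle B_ix,y\rangle)_{i=1}^l$ and $A,B_1,\dots,B_l$ belong to the space $\mathbf S^n$ of symmetric $n\times n$ matrices. Write $\lambda B=\sum_i\lambda_iB_i$, $H(\lambda)=A+\lambda B$ and $B[x]=B[x,\cdot\,]$. Every $\lambda\in\mathbb R^l$ is a multiplier at $x=0$. The critical ones form the set $\mathcal M_0=\{\lambda\mid\det H(\lambda)=0\}$.

Write the Newton step for the system $H(\lambda)x=0$, $\frac12B[x,x]=0$ as $(y,\lambda)\mapsto\frac12(y+y',\lambda+\mu)$. The Newton equations become

$$H(\lambda)y'+H(\mu)y=0,\qquad B[y,y']=0. \tag{2.2}$$

The method commutes with scaling of $y$, with linear changes of the primal variables, and with translations of $\lambda$.

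Call $\bar\lambda\in\mathcal M_0$ *simple* if $\ker H(\bar\lambda)$ is spanned by a unit vector $\bar\xi$ with $B[\bar\xi,\bar\xi]\ne0$. By Jacobi's formula, the gradient of $\det H$ at $\bar\lambda$ is then a nonzero multiple of $B[\bar\xi,\bar\xi]$. By [9, Lemma 3.4] and the Schur complement formula, the determinant condition (3.15) of [9] reads

$$\det\begin{pmatrix}H(\bar\lambda)&B[\bar\xi]^{\mathrm T}\\ B[\bar\xi]&0\end{pmatrix}\ne0. \tag{2.3}$$

Let $\bar\lambda$ be simple, assume (2.3), and fix $\ell_0>0$. Suppose that $(x^0/\|x^0\|,\lambda^0)$ is close enough to $(\bar\xi,\bar\lambda)$ and that

$$\lambda^0\notin\mathcal M_0,\qquad 2\|\lambda^1-\lambda^0\|\le\ell_0|\det H(\lambda^0)|. \tag{2.4}$$

Then [9, Theorem 3.1] gives convergence to $(0,\lambda^*)$ with $\lambda^*\in\mathcal M_0$. Both errors have asymptotic ratio 1/2, and the dual approach is transversal to $\mathcal M_0$.

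At the end of Section 3 of [9] it is conjectured that, for simple $\bar\lambda$, condition (2.3) is equivalent to

$$\operatorname{rank}B[\bar\xi]=l. \tag{2.5}$$

However, (2.3) also requires the quadratic form of $H(\bar\lambda)$ to be nondegenerate on $\ker B[\bar\xi]$.

**Example 2.1** Minimize $x_2x_3$ subject to $\frac12\|x\|^2=0$, $x_1x_3=0$. The multiplier $\bar\lambda=0$ is simple with $\bar\xi=e_1$, and (2.5) holds. But $\ker B[\bar\xi]$ is spanned by $e_2$, and $\langle Ae_2,e_2\rangle=0$. Thus (2.3) fails.

We shall work with multipliers for which this form vanishes identically on a kernel of large dimension. Section 3 constructs a cycle of the limiting iteration near such a multiplier. Section 4 derives the main result from it.

We denote the identity matrix by $E$, and set $\Delta p_k=p_{k+1}-p_k$. Dots denote first variations. The periodic sequence $\delta_j$ equals 1 at times congruent to $j$ and 0 otherwise, the period being clear from the context. Matrices carry the trace inner product. The relation $a_k\asymp b_k$ means that $a_k/b_k$ stays between two positive constants for large $k$.

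## 3 Attracting cycles of the limiting iteration

Let $\Omega\in\mathbf S^m$, and let $T:\mathbb R^m\times\mathbb R^m\to\mathbb R^m$ be symmetric and bilinear. We encode these data by the polynomial $f(u,p)=\frac12\langle(\Omega+uT)p,p\rangle$, and consider the following iteration in $(p,u,w)\in\mathbb R^{3m}$:

$$\begin{aligned}
w_{k+1}&=-(\Omega+u_kT)\Delta p_k-(\Omega+p_{k+1}T)p_k,\\
\Delta w_k&=T[p_k,\Delta p_k],\qquad u_{k+1}=\tfrac12(u_k+p_{k+1}).
\end{aligned} \tag{3.1}$$

Eliminating $w_{k+1}$ leaves a linear system for $\Delta p_k$ with the symmetric matrix

$$M_k=\Omega+u_kT+T[p_k]+T[p_k]^{\mathrm T}.$$

An $N$-periodic sequence $p$ determines unique $N$-periodic sequences $u$ and $w$ through the last and the first equations. The residual of the remaining equation is

$$\mathcal R_k(f,p)=T[p_k,\Delta p_k]-\Delta w_k=M_k\Delta p_k-((u_{k-1}-p_k)T)\Delta p_{k-1}, \tag{3.2}$$

which is linear in $f$. We call $p$ a *cycle* of $f$ if $\mathcal R(f,p)=0$. A cycle is *attracting* if all $M_k$ are nonsingular and the derivative of the $N$-step map has spectral radius less than 1.

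The class (3.1) is invariant under simultaneous affine changes of $p$ and $u$. For linear changes this is clear. Moving the origin to $c$ replaces $\Omega$ by $\Omega+\mathcal S(c)$, where

$$\mathcal S(c)=cT+T[c]+T[c]^{\mathrm T},$$

and replaces $w$ by $w-T[c,p-c]+(\Omega+cT)c$.

The following matrix will govern the slow motion in Section 4:

$$\Sigma=\sum_{k=0}^{N-1}\Delta p_k\Delta p_k^{\mathrm T}=-\sum_{k=0}^{N-1}\big(p_k\Delta p_k^{\mathrm T}+\Delta p_kp_k^{\mathrm T}\big). \tag{3.3}$$

For computations, define two operations on scalar sequences:

$$(\varphi\circ\psi)_{k+1}=\varphi_k\psi_{k+1}+2(\Delta\varphi_k)\psi_k,\qquad[\psi,\chi]_k=\psi_k\Delta\chi_k+\chi_k\Delta\psi_k.$$

Consider a term $\varphi(u)\psi(p)\chi(p)$ of $f$, with $\varphi$ affine and $\psi,\chi$ linear. It contributes $(\varphi\circ\psi)\nabla\chi+(\varphi\circ\chi)\nabla\psi$ to $-w$ in the first equation of (3.1), and $[\psi,\chi]\nabla\varphi$ to $\Delta w$ in the second. Note that

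$$\begin{aligned}
\delta_j\circ\psi&=2\psi_{j-1}\delta_j+(\psi_{j+1}-2\psi_j)\delta_{j+1},\\
\varphi\circ\delta_j&=\varphi_{j-1}\delta_j+2(\Delta\varphi_j)\delta_{j+1}.
\end{aligned} \tag{3.4}$$

Call the $i$th coordinate *passive* if $T_i=0$. The corresponding component of $w$ is conserved. A cycle with nonsingular $M_k$ is *conditionally attracting* if it is attracting when these components are held fixed.

**Lemma 3.1** *For every $P\ge12$ there is a conditionally attracting cycle of period $P$ in $\mathbb R^{8P}$.*

**Proof.** For each $j$ modulo $P$, introduce a cell of eight coordinates $a_j,r_j,y_{ji},z_{ji}$, $i=1,2,3$. Let $\alpha_j$ be the component of $u$ corresponding to $a_j$. Put $y_{j0}=\frac32y_{j-1,3}-2y_{j-1,2}$ and

$$f=\sum_j\Big(r_j\big(a_j+\alpha_jy_{j+6,0}-2y_{j0}+y_{j1}-\tfrac72y_{j2}+2y_{j3}\big)+\sum_{i=1}^3z_{ji}(y_{ji}-\alpha_jy_{j,i-1})\Big).$$

All coordinates other than the $a_j$ are passive. By (3.4), there is a cycle with $r=z=0$, $w=0$ and

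$$\alpha_j=y_{j0}=\delta_j,\qquad a_j=2\delta_j-\delta_{j+1},\qquad y_{j1}=y_{j2}=y_{j3}=-2\delta_{j+1}.$$

Along it, $M_k=\begin{pmatrix}0&D_k^{\mathrm T}\\D_k&0\end{pmatrix}$ with respect to the groups $(a,y)$ and $(r,z)$. With the conserved components fixed, the linearized iteration splits into two systems. The first is

$$\begin{aligned}
\dot y_{ji}&=\delta_j\circ\dot y_{j,i-1}+\dot\alpha_j\circ y_{j,i-1},\\
\dot\alpha_j\circ(1+\delta_{j+6})+\delta_j\circ\dot y_{j+6,0}&=2\dot y_{j0}-\dot y_{j1}+\tfrac72\dot y_{j2}-2\dot y_{j3}.
\end{aligned} \tag{3.5}$$

To see that $D_{t-1}$ is nonsingular, consider (3.5) at time $t$ with all earlier variations zero. For $j\ne t-1,t-2$ we get $\dot y_{ji}=0$, $i\ge1$. For $j=t-2$ we then get $\dot y_{j1}=0$, $\dot y_{j2}=\dot y_{j3}=-2\dot a_j$ and $\dot a_j=-3\dot a_j$. Next, for $j=t-1$ we get $\dot y_{ji}=\dot a_j$ and $\dot a_j=\dot a_j/2$. Hence all $\dot y_{ji}$ vanish, and so do all $\dot a_j$. The same computation shows that the diagonal block of $D_{t-1}$ belonging to each cell is nonsingular.

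Now take any solution of (3.5), and discard finitely many initial steps. By (3.4), $\dot y_{j1}$ is supported at times $j,j+1$ modulo $P$, while $\dot y_{j2},\dot y_{j3}$ are supported at $j+1,j+2$. Thus $\dot y_{j0}$ is supported at $j,j+1$, and $\delta_j\circ\dot y_{j+6,0}=0$. At time $j+6$, the second equation gives $\dot\alpha_j=0$. This persists through time $j+P-1$.

Let $b,c$ be the values of $\dot y_{j0}$ at times $j,j+1$. Solving (3.5) successively gives:

| time | $\dot\alpha_j$ | $\dot y_{j1}$ | $\dot y_{j2}$ | $\dot y_{j3}$ |
|---|---|---|---|---|
| $j$ | $b$ | $0$ | $0$ | $0$ |
| $j+1$ | $5c/2$ | $6c-4b$ | $6c-6b$ | $6c-8b$ |
| $j+2$ | $35c/16$ | $0$ | $5c/4$ | $5c/4$ |

The next cell therefore receives $(-3c,-5c/8)$ in place of $(b,c)$. So every solution of (3.5) tends to zero.

The second system is

$$\begin{aligned}
[1+\delta_{j+6},\dot r_j]&=\sum_{i=1}^3[y_{j,i-1},\dot z_{ji}],\\
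\dot z_{ji}+h_i\dot r_j-\delta_j\circ\dot z_{j,i+1}&=g_i\big(2\dot r_{j+1}+\delta_{j+1}\circ\dot z_{j+1,1}-\delta_{j-5}\circ\dot r_{j-5}\big),
\end{aligned} \tag{3.6}$$

where $h=(1,-\frac72,2)$, $g=(0,-2,\frac32)$ and $\dot z_{j4}=0$. The first equation forces $\dot r_j=0$ from time $j+6$ through time $j+P-1$.

Number the cells periodically by all integers. We claim that, for all large $j$, the variations $\dot r_j,\dot z_{ji}$ vanish at times $j-2,\dots,j+2$. At the first two times this follows directly from (3.6). At a time $t\in\{j,j+1,j+2\}$, the equations of cell $j$ involve only cells $j,j+1$ at times $t-1,t$. Their matrix with respect to the new values in cell $j$ is the transpose of a diagonal block of $D_{t-1}$. The claim follows by induction on $t$, taking $j=t,t-1,t-2$ in this order.

By (3.6), all $\dot r_j$, and then all $\dot z_{ji}$, eventually vanish at the other times too. Thus $\dot p_k\to0$, and (3.1) gives $\dot u_k,\dot w_k\to0$. ∎

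We refer to this system as a *ring*. The next lemma removes conserved quantities.

**Lemma 3.2** *Let $p$ be a conditionally attracting cycle of $f$. Continue it to the cycles obtained by shifting the conserved components of $w$ by a small vector $\sigma$, and let $\Sigma(\sigma)$ be their matrices (3.3). Suppose that $\Sigma(0)$ and the derivatives $\partial_i\Sigma(0)$ are linearly independent. Then there are data arbitrarily close to $f$ with an attracting cycle arbitrarily close to $p$.*

**Proof.** For each passive $i$, choose $\Lambda_i\in\mathbf S^m$ with $\langle\Lambda_i,\Sigma(\sigma)\rangle=\sigma_i+O(\|\sigma\|^2)$, and replace $T_i=0$ by $2\varepsilon\Lambda_i$. Let $h$ be the deviation of the remaining state variables from the unperturbed cycle with parameter $\sigma$. By (3.3), the $N$-step map has the form

$$(h,\sigma)\mapsto\big(G(h,\sigma,\varepsilon),\ \sigma+\varepsilon g(h,\sigma,\varepsilon)\big).$$

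Here $G,g$ are analytic, $G(0,\sigma,0)=0$, $g(0,\sigma,0)=-\sigma+O(\|\sigma\|^2)$, and $\|G_h(0)\|<1$ in a suitable norm.

The implicit function theorem gives a solution of $G=h$, $g=0$ of size $O(\varepsilon)$. The derivative of the map there is

$$\begin{pmatrix}G_h(0)+O(\varepsilon)&O(\varepsilon)\\O(\varepsilon)&(1-\varepsilon)E+O(\varepsilon^2)\end{pmatrix}.$$

It is a contraction in the norm $\kappa\|h\|+\|\sigma\|$ if first $\kappa>0$ and then $\varepsilon>0$ are taken small. ∎

Call an $N$-periodic sequence in $\mathbb R^{N-1}$ *simplicial* if its $N$ points are affinely independent.

**Lemma 3.3** *For $N=P(P+1)$ with $P$ sufficiently large, there is an attracting simplicial cycle of period $N$.*

**Proof.** *Step 1: adding coordinates.* Start from the direct sum of two rings, of periods $P$ and $P+1$. We add passive coordinates $q$, each by a term

$$\eta\Big(\tfrac12(1+\alpha)q^2-q\sum_\nu\varphi_\nu(u)\psi_\nu(p)\Big).$$

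Here $\alpha$ is one of the $\alpha_j$, each $\varphi_\nu$ is a combination of the $\alpha_j$, and each $\psi_\nu$ is a linear form in the ring coordinates. Write the new component of $w$ as $\eta w_q$. The iteration then extends analytically to $\eta=0$, where the rings are unaffected and

$$(1+\alpha)\circ q=\sum_\nu\varphi_\nu\circ\psi_\nu-w_q. \tag{3.7}$$

Along the cycle, (3.7) determines $q_{k+1}$, and this value is independent of $q_k$ whenever $\Delta\alpha_k=0$. So the enlarged system at $\eta=0$ has a conditionally attracting cycle $\bar p$ with all $w_q=0$. We use two kinds of new coordinates.

First, for each passive coordinate $i$ in a cell $j$ of either ring, add a *probe*. It has $\alpha=\alpha_{j+8}$ and the single pair $\varphi=\alpha_{j+5}$, $\psi=(\Omega p)_i$, all taken from that ring. On the cycle, $\psi$ is a multiple of $\delta_{j+1}$, so $q=0$. There are now $15(2P+1)$ coordinates.

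Second, take $\alpha$ and the $\varphi_\nu$ from the first ring and the $\psi_\nu$ from the second. Then $q$ can be made any prescribed $N$-periodic sequence. Indeed, if $\beta^P=\gamma^{P+1}=1$, then

$$\beta^k\circ\gamma^k=(2\beta+\gamma-2)(\beta\gamma)^{k-1}.$$

The coefficient is nonzero, since $\gamma/2$ is not an algebraic integer, and every $N$th root of unity is such a product $\beta\gamma$.

Add in this way the real and imaginary parts of $\omega^k$, for $N$th roots of unity $\omega$ not yet present, until the dimension is $N-1$. Use one zero sequence if parity requires it. The coordinates of $\bar p$ then span, modulo constants, the sequences $\omega^k$, $\omega\in F$, where $F$ is a set of $N-O(P)$ roots of unity different from 1.

*Step 2: removing the conserved quantities.* We verify the independence hypothesis of Lemma 3.2 at $\eta=0$. Suppose that a variation of the conserved components gives $\dot\Sigma=\kappa\Sigma$.

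For a probe, $\dot q$ has the period of its ring. Since $q=0$, the entries pairing $q$ with the coordinates of that ring give $\sum_k\Delta\dot q_k(\Delta\delta_t)_k=0$ for all $t$. Hence $\dot q$ is a constant $c$, and (3.7) yields

$$c(1+2\delta_{j+8}-\delta_{j+9})=\delta_{j+5}\circ\dot\psi+\dot\alpha_{j+5}\circ\psi-\dot w_q.$$

Times $j+7$ and $j+8$ give $c=\dot w_q=0$. Time $j+5$ then gives $\dot\psi_{j+4}=0$. At time $j+4$ the cubic terms of the ring contribute nothing to the $i$th component of $\dot w$, so this component equals $-\dot\psi_{j+4}=0$.

Thus both rings have zero variation, and $\kappa=0$. For a coordinate of the second kind, $\dot q$ is now the $P$-periodic solution of $(1+\alpha)\circ\dot q=-\dot w_q$. The same entries of $\dot\Sigma$ show that it is constant, so again $\dot w_q=0$.

The hypothesis persists for small $\eta\ne0$. By Lemma 3.2, there are attracting cycles of (3.1) arbitrarily close to $\bar p$.

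*Step 3: the linear map $f\mapsto\mathcal R(f,\bar p)$ is onto.* We may work over $\mathbb C$, in affine coordinates in which $\bar p$ consists of the sequences $p_\zeta=\zeta^k$, $\zeta\in F$, and of zeros. Then $u_\zeta=\zeta^{k+1}/(2\zeta-1)$, and

$$\Delta(u_\beta\circ p_\gamma)=\theta(\beta,\gamma)(\beta\gamma)^k,\qquad\theta(\beta,\gamma)=\frac{(\beta\gamma-1)(2\beta+\gamma-2)}{\gamma(2\beta-1)}.$$

Fix an $N$th root of unity $\omega\ne1$. There are $N-O(P)$ pairs $\beta,\gamma\in F$ with $\beta\gamma=\omega$. If $q$ is a zero coordinate, the monomial $u_\beta p_\gamma q$ produces a nonzero multiple of $\omega^k$ in component $q$ and nothing else.

Now let $\zeta\in F$. The monomials $u_\beta p_\gamma p_\zeta$, $u_\gamma p_\beta p_\zeta$, $u_\zeta p_\beta p_\gamma$ produce multiples of $(\gamma\zeta)^k$, $(\beta\zeta)^k$, $\omega^k$ in components $\beta,\gamma,\zeta$, respectively. Their coefficients are the columns of

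$$\begin{pmatrix}\gamma+\zeta-2&\theta(\gamma,\zeta)&\theta(\zeta,\gamma)\\ \theta(\beta,\zeta)&\beta+\zeta-2&\theta(\zeta,\beta)\\ \theta(\beta,\gamma)&\theta(\gamma,\beta)&\beta+\gamma-2\end{pmatrix}.$$

Put $\gamma=\omega/\beta$, divide by $\beta$, and let $\beta\to\infty$. The limit is the nonsingular matrix

$$\begin{pmatrix}0&0&\frac{2(1-\zeta)}{\omega(2\zeta-1)}\\1&1&\frac{\zeta}{2\zeta-1}\\ \frac{\omega-1}{\omega}&0&1\end{pmatrix}.$$

So the determinant is a nonzero rational function of $\beta$, of degree bounded independently of $N,\omega,\zeta$. For large $P$, some admissible pair makes it nonzero. A combination of the three monomials then produces $\omega^k$ in component $\zeta$ alone.

Thus the range contains all sequences of mean zero. Finally, for any coordinate $i$ and any $\beta\in F$, the residual of $u_ip_\beta p_{1/\beta}$ has mean $(\beta+\beta^{-1}-2)e_i\ne0$. Surjectivity follows.

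*Step 4.* Take an attracting cycle so close to $\bar p$ that surjectivity still holds. Every nearby periodic sequence is then a cycle of nearby data, and is attracting by continuity. Choose a simplicial one. ∎

Call a cycle $p$ of $f$ *rigid* if, for $N$-periodic $\dot p$ and $\dot\Omega\in\mathbf S^m$, the equations

$$\partial_p\mathcal R(f,p)\dot p+\dot\Omega\Delta p=0,\qquad\dot\Sigma=0 \tag{3.8}$$

force $\dot p$ to be constant.

**Lemma 3.4** *Let $p$ be simplicial of period $N\ge6$. In the linear space of all $f$ having $p$ as a cycle, those for which it is rigid are dense.*

**Proof.** By affine invariance, assume $p_0=0$ and $p_t=e_t$ for $1\le t<N$. Superscripts in this proof denote coordinates. By (3.2), a constant variation can be absorbed into $\dot\Omega$, so we take $\dot p_0=0$.

Let $Z(t,j)$ be the $j$th component of $\sum_{k=0}^{t-1}\partial_p\mathcal R_k(f,p)\dot p$, for $1\le t,j<N$. Then (3.8) implies $Z=Z^{\mathrm T}$ and

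$$(L\dot p^i)_j+(L\dot p^j)_i=0,\qquad\text{where }(Lb)_t=2b_t-b_{t-1}-b_{t+1}. \tag{3.9}$$

The map $\dot p\mapsto Z-Z^{\mathrm T}$ depends linearly on $f$. It therefore suffices to find one $f$ for which this map is injective on the subspace (3.9).

Set

$$\Omega_0=\begin{pmatrix}0&0&0\\0&-4&-3\\0&-3&-10\end{pmatrix},\qquad C=\begin{pmatrix}0&1&2\\1&-4&-5\\2&-5&0\end{pmatrix},\qquad\nu=\begin{pmatrix}0\\2\\-1\end{pmatrix}.$$

For $3\le k<N$, let $f_k=\frac12\langle(\Omega_0+\alpha C)q,q\rangle$, where $q=(p^{k-2},p^{k-1},p^k)$ and $\alpha=2u^{k-1}-u^k$. By (3.4), $p$ is a cycle of $f_k$, with $\alpha=\delta_{k-1}$ and $w=\delta_{k-1}\nu$ in these three coordinates. The corresponding matrix $Z_k$ has, in the same coordinates, the rows

$$\Omega_0\dot q_t+C(\delta_{k-1}\circ\dot q+\dot\alpha\circ q)_t+\nu\sum_{i=0}^{t-1}\dot g_i,\qquad g_i=\langle Cq_i,\Delta q_i\rangle, \tag{3.10}$$

minus the value of this expression at $t=0$. That value is zero for $k<N-1$, and its third component is always zero. For $t>k$, the sum in (3.10) vanishes by (3.3) and $\dot\Sigma=0$.

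Take $f=\sum_k\eta^kf_k$. Column $j$ of $Z$ has order $\eta^{\max\{j,3\}}$, and $Z(t,1)$ vanishes identically for $t\ge5$. Divide each entry of $Z-Z^{\mathrm T}$ by the appropriate power of $\eta$ and let $\eta\to0$. The limiting equations are:

- (a) $Z_3(t,j)=Z_3(j,t)$ for $t,j\le3$;
- (b) $Z_3(t,j)=0$ for $t\ge4$, $j\le3$;
- (c) $3\dot p_t^{k-1}+10\dot p_t^k=0$ for $t>k\ge4$, and for $t=1$, $k\ge5$.

It is enough to show that (a)–(c) and (3.9) imply $\dot p=0$.

Write $(a,b,c)=(\dot p^1,\dot p^2,\dot p^3)$, and let $\alpha$ belong to $f_3$. The equation $Z_3(4,1)=0$ gives $\dot\alpha_4=\dot\alpha_3$. Then (b) gives $b_t=c_t=0$ for $t\ge4$. Since $2\dot\alpha_t-\dot\alpha_{t-1}=2b_t-c_t$, it follows that $\dot\alpha_3=\dot\alpha_0=0$. This and (3.9) yield

$$b_3=2b_2-b_1,\quad c_2=2c_3,\quad c_1=3b_2-2b_1+3c_3,\quad20b_2-6b_1=c_1+8c_3.$$

The pairs $(1,2)$ and $(1,3)$ in (a) give

$$-4b_1-3c_1=3b_1+\tfrac72c_1,\qquad-3b_1-10c_1=-b_1-6c_3.$$

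Elimination leaves $14b_1+13c_1=0$ and $2b_1+41c_1=0$. Hence $b=c=0$.

Now (3.9) gives $a_2=2a_1$ and $a_3=3a_1$, so $\dot g_1=a_1$ and $\dot g_2=3a_1$. The pair $(2,3)$ in (a) reads $3a_1=7a_1$. Thus $a_1=0$.

By (c), for $k\ge4$ we have $\dot p_t^k=0$ when $t>k$, and $\dot p_1^k=(-3/10)^{k-4}\dot p_1^4$. Summing (3.9) with the weights $(N-i)(N-j)$ gives

$$\sum_k(N-k)\dot p_1^k=0.$$

The alternating sum $\sum_{k=4}^{N-1}(N-k)(-3/10)^{k-4}$ is positive, so $\dot p_1=0$.

Proceed by induction on $k\ge4$. Equation (3.9) gives $(L\dot p^k)_t=0$ for $2\le t\le k$, and $\dot p^k$ vanishes at $t=1$ and $t=k+1$. Hence $\dot p^k=0$. Finally $(La)_t=0$ for $1\le t<N$, so $a=0$. ∎

**Proposition 3.1** *Let $N=P(P+1)$ with $P$ sufficiently large, and let $m=N-1$. There exist $(\Omega,T)$ with an attracting simplicial cycle, a subspace $\mathcal Z\subset\mathbf S^m$ containing $\Omega$, and a linear map $\Lambda:\mathbf S^m\to\mathcal Z$, with the following properties.*

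*(i) The map $(c,z)\mapsto\mathcal S(c)+z$ is an isomorphism from $\mathbb R^m\times\mathcal Z$ onto $\mathbf S^m$.*

*(ii) If $\Sigma(z)$ is the matrix (3.3) of the continued cycle of $(z,T)$, then*

$$\Lambda\Sigma(\Omega+\sigma)=\tfrac12\Omega+\sigma+O(\|\sigma\|^2),\qquad\sigma\in\mathcal Z.$$

**Proof.** Lemmas 3.3 and 3.4 give a cycle that is simplicial, attracting and rigid. The map $\mathcal S$ is injective, since otherwise arbitrarily small translates of the cycle would be cycles of the same data.

Let $D=\Sigma'(\Omega)$. Translations do not change $\Sigma$, so $\operatorname{im}\mathcal S\subset\ker D$. Rigidity gives the reverse inclusion, because the $\Delta p_k$ span $\mathbb R^m$. Scaling $\Omega$ scales the cycle by the same factor, so $D\Omega=2\Sigma(\Omega)\ne0$.

Choose a complement $\mathcal Z$ of $\ker D$ containing $\Omega$, and choose $\Lambda$ so that $\Lambda D$ is the identity on $\mathcal Z$. ∎

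## 4 Sublinear attraction to a critical multiplier

Fix the objects of Proposition 3.1. Let

$$x=(t,p,w,z)\in\mathbb R\times\mathbb R^m\times\mathbb R^m\times\mathcal Z,\qquad\lambda=(v,u,s)\in\mathbb R\times\mathbb R^m\times\mathcal Z.$$

Then $l=1+m(m+1)/2$ and $n=l+m$. Put $Q(z)=z/2-\Lambda^*z$. The *base problem* is the problem (2.1) with Lagrangian

$$\langle w,p\rangle+\tfrac12\|z\|^2+\tfrac v2\|x\|^2+\big\langle u,\tfrac12T[p,p]+Q(z)p-tw\big\rangle+\big\langle s,tz-\Lambda(pp^{\mathrm T})\big\rangle. \tag{4.1}$$

Let $e=(1,0,0,0)$, and let $X_p,X_z$ be the subspaces of the variables $p,z$. For the base problem, $\ker A$ is spanned by $e$, and $B[e,x]=(t,-w,z)$. So $\lambda=0$ is a simple critical multiplier satisfying (2.5). Moreover,

$$Ae=0,\qquad B[e,X_p]=0,\qquad\langle AX_p,X_p+X_z\rangle=0. \tag{4.2}$$

We first show that this degeneracy cannot be perturbed away.

**Lemma 4.1** *All data sufficiently close to the base data satisfy (4.2) after a translation of $\lambda$ and a linear change of $x$. These changes depend continuously on the data and are trivial for the base problem.*

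**Proof.** For $y$ near $e$, the kernel of $B[y]$ is a graph over $X_p$. Let $K(y):\mathbb R^m\to\mathbb R^n$ parametrize this graph. Consider the square system

$$H(\lambda)y=0,\qquad K(y)^{\mathrm T}H(\lambda)K(y)=0$$

in the unknowns $y=(1,p,w,z)$ and $\lambda$.

Linearize it at $(e,0)$ for the base problem. The first equation gives $\dot v=0$, $\dot w=0$, $\dot p=\dot u$ and $\dot s=-\dot z$. The second then becomes

$$\dot uT+T[\dot u]+T[\dot u]^{\mathrm T}+2Q(\dot z)+2\Lambda^*\dot z=\mathcal S(\dot u)+\dot z=0.$$

By Proposition 3.1(i), the linearization is nonsingular. The implicit function theorem gives a solution $(\bar y,\bar\lambda)$ for all nearby data.

Move $\bar\lambda$ to the origin. Replace $e$ by $\bar y$, and the $p$-axes by the columns of $K(\bar y)$. Finally, add small combinations of the $w$-axes to the $z$-axes to make the latter $H(\bar\lambda)$-orthogonal to those columns. ∎

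From now on, we use these coordinates. Fix a linear functional $\ell$ on $\mathcal Z$ with $\ell(\Omega)=1$. We represent an iterate as $x=ty$, $t>0$, where

$$y=(1,\varepsilon p,\varepsilon^2w,\varepsilon z),\qquad\lambda=\varepsilon(v,u,s),\qquad\varepsilon>0,\quad\ell(z)=1. \tag{4.3}$$

These are coordinates on an open subset of $\mathbb R^n\times\mathbb R^l$.

For $z$ near $\Omega$, let $(p_0(z),u_0(z),w_0(z))$ be the initial state of the cycle of $(z,T)$. Put $\sigma=z-\Omega\in\ker\ell$ and

$$h=\big(p-p_0(z),\ u-u_0(z),\ w-Q(z)p-w_0(z),\ v,\ s+z\big).$$

**Proposition 4.1** *One can choose arbitrarily small $r,r',\varepsilon_0>0$ so that the following holds for all data sufficiently close to the base data. From every point with*

$$\|\sigma\|\le r,\qquad\|h\|\le r',\qquad0<\varepsilon\le\varepsilon_0, \tag{4.4}$$

*the Newton sequence is uniquely defined, satisfies (4.4) at every $N$th step, and has $\varepsilon_k\asymp1/k$. Here $h$ is measured in a suitable fixed norm.*

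**Proof.** In (2.2), substitute (4.3) and

$$y'=(\varepsilon^2t',\varepsilon p',\varepsilon^2w',\varepsilon^2z'),\qquad\mu=\varepsilon(\mu_v,\mu_u,\mu_s).$$

By (4.2), the second equation of (2.2) and the $p$-components of the first are divisible by $\varepsilon^2$. The other components are divisible by $\varepsilon$. After division, we obtain a square linear system whose coefficients are polynomial in $\varepsilon$, in the scaled state, and in the data.

For the base problem at $\varepsilon=0$, this system is

$$\begin{gathered}
\mu_v=0,\qquad\mu_u=p+p',\qquad\mu_s=-z,\qquad t'=-\langle p,p'\rangle,\\
w'=T[p,p']+Q(z)p',\qquad z'=\Lambda(pp'^{\mathrm T}+p'p^{\mathrm T}),\\
w+w'+(vE+uT-2\Lambda^*s)p'+(\mu_uT+2\Lambda^*z)p+Q(z)\mu_u=0.
\end{gathered} \tag{4.5}$$

In general, put $\tau=1+\varepsilon^2t'$ and $\omega=1+\varepsilon\ell(z')$. The next iterate has coordinates

$$\begin{gathered}
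t^+=\frac{t\tau}2,\qquad\varepsilon^+=\frac{\varepsilon\omega}\tau,\qquad z^+=\frac{z+\varepsilon z'}\omega,\qquad p^+=\frac{p+p'}\omega,\\
w^+=\frac{\tau(w+w')}{\omega^2},\qquad(v,u,s)^+=\frac\tau{2\omega}(v+\mu_v,\ u+\mu_u,\ s+\mu_s).
\end{gathered} \tag{4.6}$$

Consider again the base problem at $\varepsilon=0$. There $z$ is constant, while $v$ and $s+z$ are halved. When these two vanish, (4.5) is exactly (3.1) for the data $(z,T)$ and the variables $(p,u,w-Q(z)p)$. Hence the linear system is nonsingular along the cycle, and the cycle is attracting for fixed $z$.

Near $h=0$, $\sigma=0$, $\varepsilon=0$, the $N$-step map is therefore well defined for all nearby data. By (4.6), it has the form

$$h^+=G(h,\sigma,\varepsilon),\qquad\sigma^+=\sigma+\varepsilon g(h,\sigma,\varepsilon),\qquad\varepsilon^+=\varepsilon-\varepsilon^2a(h,\sigma,\varepsilon),$$

where $G,g,a$ are jointly continuous in their arguments and the data. For the base problem, a suitable norm gives $\|G(h,\sigma,0)\|\le\theta\|h\|$ with $\theta<1$, for small $h,\sigma$.

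A single step changes $z$ by $\varepsilon(z'-\ell(z')z)+O(\varepsilon^2)$, and changes $\varepsilon$ by $\varepsilon^2\ell(z')+O(\varepsilon^3)$. By (3.3) and (4.5), the sum of $z'$ over the cycle is $-\Lambda\Sigma(z)$. So, for the base problem, Proposition 3.1(ii) gives

$$g(0,\sigma,0)=-\tfrac12\sigma+O(\|\sigma\|^2),\qquad a(0,0,0)=\tfrac12.$$

Choose first $r$, then $r'$, and then $\varepsilon_0\le1/2$ and a neighborhood of the base data, so that on (4.4)

$$\|G\|\le\tfrac{1+\theta}2r',\qquad\|g+\tfrac12\sigma\|\le\tfrac r4,\qquad\tfrac14\le a\le1. \tag{4.7}$$

Then $\|\sigma^+\|\le(1-\varepsilon/2)r+\varepsilon r/4<r$, and the region (4.4) is invariant. Moreover,

$$\frac1{\varepsilon^+}-\frac1\varepsilon=\frac a{1-\varepsilon a}\in\Big[\frac14,2\Big].$$

Thus $\varepsilon_{jN}\asymp1/j$. The intermediate values are comparable by (4.6). ∎

We arrive at the main result.

**Theorem 4.1** *Let $P$ be a sufficiently large integer, and put $m=P^2+P-1$, $l=1+m(m+1)/2$, $n=l+m$. There is a nonempty open set $\mathcal O\subset(\mathbf S^n)^{l+1}$ such that every problem (2.1) with $(A,B)\in\mathcal O$ has the following properties.*

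*(i) The matrix $A$ is positive definite, and there is a simple critical multiplier $\bar\lambda$, with unit kernel vector $\bar\xi$, satisfying (2.5).*

*(ii) There is an open set $U\subset\mathbb R^n\times\mathbb R^l$, invariant under positive scaling of $x$ and having $(\bar\xi,\bar\lambda)$ in its closure, on which (2.4) holds with a fixed $\ell_0$.*

*(iii) For every $(x^0,\lambda^0)\in U$, the Newton sequence is uniquely defined, and*

$$\begin{gathered}
\|\lambda^k-\bar\lambda\|\asymp\frac1k,\qquad\operatorname{dist}(\lambda^k,\mathcal M_0)=O\Big(\frac1{k^2}\Big),\\
\frac{\|x^{k+1}\|}{\|x^k\|}\to\frac12,\qquad\Big\|\frac{x^k}{\|x^k\|}-\bar\xi\Big\|\asymp\frac1k.
\end{gathered} \tag{4.8}$$

**Proof.** Take data near (4.1), in the coordinates of Lemma 4.1. By continuity, $\bar\lambda=0$ is simple and satisfies (2.5).

Let $U$ be the part of the interior of (4.4) where $v>v_0$, with $v_0>0$ so small that this part is nonempty. For the base problem, the gradient of $\det H$ at zero is $\pm(1,0,0)$. After reducing $\varepsilon_0$ and the neighborhood of the data, we therefore have $|\det H(\lambda^0)|\ge\varepsilon v_0/2$ on $U$. Since $\lambda^1-\lambda^0=O(\varepsilon)$, this proves (ii).

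Along a trajectory, the scaled variables stay close to the cycle. In particular they are bounded, $z$ stays near $\Omega\ne0$, and $s$ stays near $-\Omega$. Proposition 4.1, (4.3) and (4.6) now give all of (4.8) except the distance estimate.

For that estimate, multiply the first equation of (2.2) by $e$. Since $Ae=0$, we get $\langle\mu,B[e,e]\rangle=O(\varepsilon^2)$. Hence $c_k=\langle\lambda^k,B[e,e]\rangle$ satisfies $c_{k+1}=c_k/2+O(k^{-2})$, so $c_k=O(k^{-2})$. The gradient of $\det H$ at zero is a nonzero multiple of $B[e,e]$. Therefore $\det H(\lambda^k)=O(k^{-2})$, and the distance estimate follows.

Finally, replacing $A$ by $A+2B_1$ only translates the multipliers. For the base problem $B_1=E$, and $A+2E$ is positive definite. Let $\mathcal O$ be the image of a small neighborhood of the base data under this replacement. ∎

Thus, if (2.3) is weakened to (2.5), both the linear dual rate and the transversality in [9, Theorem 3.1] are lost, on open sets of data and of starting points.

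Doubling the Newton step does not repair this. Since $\mu_s$ stays near $-\Omega$ and $p'$ stays near the nonzero increments of the cycle,

$$\|2\lambda^{k+1}-\lambda^k-\bar\lambda\|\asymp\frac1k,\qquad\|2x^{k+1}-x^k\|\asymp\frac{\|x^k\|}k.$$

The effect also survives higher-order terms. Add to the objective and constraints of a problem in $\mathcal O$ any $C^3$ functions that vanish at zero together with their first two derivatives. At $x=ty$, the coefficients of (2.2) change by $O(t)$. Hence the divided system, and with it $G,g,a$, change by $O(t/\varepsilon^2)$, while (4.6) is unaltered. By (4.6), the quotient $t/\varepsilon^2$ decreases along the iteration. The margins in (4.7) then show that (4.4), supplemented by $0<t\le\kappa\varepsilon^2$ with small $\kappa$, is still invariant. So (4.8) again holds on a nonempty open set of starting points.

Some restrictions on such examples are unavoidable. For a simple multiplier satisfying (2.5), condition (2.3) is automatic when $l=1$, as observed in [9]. It is also automatic when $H(\bar\lambda)$ is semidefinite, because $\bar\xi\notin\ker B[\bar\xi]$. On the other hand, the dimensions in Theorem 4.1 are very large, and we have not determined the smallest ones for which its conclusion holds.

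## References

[1] A. Fischer, A.F. Izmailov and M.V. Solodov. Accelerating convergence of the globalized Newton method to critical solutions of nonlinear equations. Comput. Optim. Appl. 78 (2021), 273–286.

[2] A. Griewank. Starlike domains of convergence for Newton's method at singularities. Numer. Math. 35 (1980), 95–111.

[3] A. Griewank and M.R. Osborne. Analysis of Newton's method at irregular singularities. SIAM J. Numer. Anal. 20 (1983), 747–773.

[4] M. Hakim. Attracting domains for semi-attractive transformations of $\mathbb C^p$. Publ. Mat. 38 (1994), 479–499.

[5] M. Hakim. Analytic transformations of $(\mathbb C^p,0)$ tangent to the identity. Duke Math. J. 92 (1998), 403–428.

[6] A.F. Izmailov, A.S. Kurennoy and M.V. Solodov. Critical solutions of nonlinear equations: local attraction for Newton-type methods. Math. Program. 167 (2018), 355–379.

[7] A.F. Izmailov and M.V. Solodov. On attraction of Newton-type iterates to multipliers violating second-order sufficiency conditions. Math. Program. 117 (2009), 271–304.

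[8] A.F. Izmailov and M.V. Solodov. Critical Lagrange multipliers: what we currently know about them, how they spoil our lives, and what we can do about it. TOP 23 (2015), 1–26.

[9] A.F. Izmailov and E.I. Uskov. Attraction of Newton method to critical Lagrange multipliers: fully quadratic case. Preprint, December 28, 2012. Published version: Math. Program. 152 (2015), 33–73.

[10] D. Li, X. Jiang and M. Hong. Barzilai–Borwein fails superlinear convergence on an open set of quadratics for every dimension $n\ge4$. arXiv:2607.21579, 2026.

[11] E.I. Uskov. On the attraction of Newton's method to critical Lagrange multipliers. Zh. Vychisl. Mat. Mat. Fiz. 53 (2013), 1272–1286.
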